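# DIFFERENCE-SEEKING WITH LIPSCHITZ GENERATORS – DIMENSION-FREE CAPACITY FOR UNSEEN SAMPLE GENERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Unseen data can be described by subtracting a fraction $\alpha$ of the seen distribution $p_d$ from a designed distribution $p_{\bar d}$. The existing analysis of this difference-seeking approach gives the generator infinite capacity. We measure capacity by the Lipschitz constant and assume only that $p_{\bar d}$ has an $L$-Lipschitz generator with Gaussian input. For every $p_d$, we show that the optimal difference $p_t$ admits a generator satisfying $p_g\le p_t+\varepsilon p_{\bar d}$ on every event. Its Lipschitz constant is $L/((1-\alpha)\varepsilon)$ up to logarithmic factors, independently of the dimension, and this order is necessary in the worst case. We also show that the worst-case total variation error of the best $\ell L$-Lipschitz generator, for $\ell>1$, is exactly $1-(1-\alpha)^{1/\ell}$. The main tool is a transport theorem. Every reweighting of a Gaussian that is bounded above and below, however rough, can be generated within a one-sided factor $1\pm\eta$ from one more Gaussian coordinate. The Lipschitz constant is dimension-free and polylogarithmic in $1/\eta$. Our results concern the existence of generators, not their training.

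## 1 INTRODUCTION

Samples that avoid the training data serve as negative examples in semi-supervised learning and novelty detection. Sung et al. (2020) introduced the difference-seeking generative adversarial network (DSGAN) to produce them. The user designs a distribution $p_{\bar d}$ that is easy to sample, and the generator learns what remains after $\alpha p_d$ is removed. Under a domination condition, they proved that the optimal generator avoids the seen data. Their proof allows the generator to be any map.

This leaves open whether subtraction is compatible with limited capacity. A standard measure of capacity is the Lipschitz constant, which is the quantity that spectral normalization controls. Even when $p_{\bar d}$ is Gaussian, the seen data can occupy an arbitrary measurable set in very high dimension, and the target then inherits all its irregularity.

Existing transport theory does not cover such targets. Its dimension-free results require convexity or regularity of the density. For example, the bound of Fathi et al. (2023) for an $a$-Lipschitz log-density ratio grows as $e^{O(a^2)}$. Rough densities also present a real obstruction: a continuous function arbitrarily close to 1 need not be the Jacobian of any bi-Lipschitz map of the plane (Burago & Kleiner, 1998; McMullen, 1998).

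We show that a small one-sided error removes the need for regularity, at a cost that does not depend on the dimension. Our contributions are as follows.

(1) Let $f$ be any Gaussian density ratio with $\sup f/\inf f\le R$. We construct a map with one extra input coordinate and Lipschitz constant $O(R\log^3(2R/\eta))$ whose output density ratio is at most $(1+\eta)f$. A second such map gives at least $(1-\eta)f$.

(2) Whenever $p_{\bar d}$ has a Lipschitz generator with Gaussian input, we bound the additional capacity needed for difference-seeking, uniformly in $p_d$. This gives a finite-capacity version of the DSGAN support theorem.

(3) We prove matching worst-case lower bounds for generators of any latent dimension. The total variation bound is exact. The pointwise upper bounds on $p_g$ are achieved with optimal capacity up to logarithmic factors.

## 2 PROPOSED METHOD

### 2.1 Formulation

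Let $\gamma_M$ be the standard Gaussian on $\mathbb R^M$. A generator $G$ has distribution $p_g=G_\#\gamma_M$. We identify distributions with their densities relative to a common dominating measure, so singular distributions are allowed. The inequality $p\le q$ means $p(E)\le q(E)$ for every event $E$. We write $\mathrm{TV}(p,q)=\sup_E|p(E)-q(E)|$.

Fix $p_d$ and $p_{\bar d}$ on $\mathbb R^N$ and $\alpha\in(0,1)$, and put $K=1/(1-\alpha)$. With the optimal discriminator, the DSGAN objective is
$$C(p_g)=-\log4+2\,\mathrm{JSD}\big(p_{\bar d}\,\|\,\alpha p_d+(1-\alpha)p_g\big).$$
Over all distributions, it is minimized by
$$p_t=K(\omega p_{\bar d}-\alpha p_d)_+,\tag{1}$$
where $\omega\in[1-\alpha,1]$ makes the total mass one (see Appendix C). If $\alpha p_d\le p_{\bar d}$, then $\omega=1$ and $p_t$ is the usual difference $(p_{\bar d}-\alpha p_d)/(1-\alpha)$. In all cases,
$$p_t\le Kp_{\bar d}.\tag{2}$$

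### 2.2 Case Study on Three Obstacles

**Gaps.** Let $p_{\bar d}=\gamma_1$, and let $p_d$ be $\gamma_1$ conditioned on a central interval of mass $\alpha$. The target consists of two tails. A continuous generator that reaches both must cross the seen data, so some error is unavoidable.

**Rough seen data.** Let $p_{\bar d}=\gamma_M$ and $\alpha=1/4$, and let $p_d$ be $\gamma_M$ conditioned on any Borel set of mass $1/2$. Then $p_t/p_{\bar d}$ takes the values $2/3$ and $4/3$ in an arbitrary pattern. Functions with a fixed modulus of continuity cannot approximate all these patterns in $L^1$. Smoothing therefore does not reduce the problem to known transport theorems.

**Rare seen data.** A generator with small total variation error can still overwhelm a rare seen subpopulation with negative samples. For this reason we seek bounds on $p_g$ that scale with the probability of each event.

### 2.3 Designing the Generator

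Suppose $G_0$ generates $p_{\bar d}$. We keep $G_0$ and change its input.

Step 1. Pull the ratio $p_t/p_{\bar d}$ back to a bounded function on the latent space.

Step 2. Solve a Monge–Ampère equation for this function, with each Hessian eigenvalue truncated at a level $\Lambda$. Stretching beyond $\Lambda$ earns no credit in this equation.

Step 3. Replace the solution by an envelope whose Hessian is at most $\Lambda R$. Wherever the envelope differs from the solution, one eigenvalue equals $\Lambda R$. The uncredited factor $R$ pays for any change in the target density.

Step 4. Repeat the construction on the remaining error, which is halved each time. Join the resulting maps along one extra latent coordinate.

## 3 THEORETICAL RESULTS

Throughout, $C_0$ denotes an absolute constant. We begin with the transport theorem.

**Theorem 1.** *Let $f$ be a Borel probability density relative to $\gamma_M$, with $\inf f>0$ and $\sup f/\inf f\le R$. For every $\eta\in(0,1)$ there are maps $\Psi^+,\Psi^-:\mathbb R^{M+1}\to\mathbb R^M$ with Lipschitz constant at most $C_0R\log^3(2R/\eta)$ such that*
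$$\Psi^+_\#\gamma_{M+1}\le(1+\eta)f\gamma_M,\qquad \Psi^-_\#\gamma_{M+1}\ge(1-\eta)f\gamma_M.$$

*Proof.* See Appendices A and B. □

In the terminology of Sajjadi et al. (2018), $\Psi^+$ has precision 1 at recall $1/(1+\eta)$, while $\Psi^-$ has recall 1 at precision $1-\eta$. Each has total variation error at most $\eta$.

**Theorem 2.** *Suppose $p_{\bar d}=(G_0)_\#\gamma_M$ with $G_0$ an $L$-Lipschitz map. Let $p_d$ be arbitrary.*

*(a) For $\varepsilon\in(0,1)$, there is a generator on $\mathbb R^{M+1}$ with*
$$p_g\le p_t+\varepsilon p_{\bar d},\qquad \mathrm{Lip}(G)\le C_0L\,\frac K\varepsilon\log^3\frac{2K}\varepsilon .$$

*(b) Suppose there is a margin $\delta\in(0,1)$, meaning $\alpha p_d\le(1-\delta)p_{\bar d}$. For $\eta\in(0,1)$, there is a generator on $\mathbb R^{M+1}$ with*
$$p_g\le(1+\eta)p_t,\qquad \mathrm{Lip}(G)\le \frac{C_0L}\delta\log^3\frac2{\delta\eta}.$$
*Another generator with the same Lipschitz bound satisfies $p_g\ge(1-\eta)p_t$.*

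*(c) For $\ell>1$, there is an $\ell L$-Lipschitz generator on $\mathbb R^M$ with $p_g\ge(1-\alpha)^{1/\ell}p_t$. In particular,*
$$\mathrm{TV}(p_g,p_t)\le1-(1-\alpha)^{1/\ell}.$$

*Proof.* See Appendix C. □

In the following lower bounds, $p_{\bar d}$ is a standard Gaussian, so $L=1$, and $\alpha p_d\le p_{\bar d}$. The generator may have Gaussian input of any dimension.

**Theorem 3.** *(a) For every $\alpha$ there is a $p_d$ on $\mathbb R$ such that, for $\varepsilon\le1/4$, the inequality $p_g\le p_t+\varepsilon p_{\bar d}$ forces*
$$\mathrm{Lip}(G)\ge\frac{K}{2\varepsilon(1+\sqrt{2\log K})}.$$

*(b) For every $\delta\in(0,1)$ there are $\alpha$ and $p_d$ with margin $\delta$ such that $p_g\le\frac32p_t$ forces $\mathrm{Lip}(G)\ge1/(7\delta)$.*

*(c) For every $\alpha$ and every $\ell>1$,*
$$\sup_{N,\,p_d}\ \inf_{\mathrm{Lip}(G)\le\ell}\mathrm{TV}(p_g,p_t)=1-(1-\alpha)^{1/\ell}.$$

*Proof.* See Appendix D. □

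Finally, we return to the support theorem of Sung et al. (2020). Let $\Sigma=\{p_d>0\}$.

**Corollary 1.** *In the setting of Theorem 2, suppose $\alpha p_d\ge p_{\bar d}$ on $\Sigma$ and $p_{\bar d}(\Sigma)<\alpha$. Then $\omega=(1-\alpha)/(1-p_{\bar d}(\Sigma))<1$. Let $\ell>1$. If $C(p_g)$ is within $\xi$ of its infimum over $\ell L$-Lipschitz generators on $\mathbb R^M$, then*
$$p_g(\Sigma)\le\frac{\ell^{-1}(\log4)\log K+\xi}{(1-\alpha)\log\frac{1+\omega}{2\omega}}.$$

*Proof.* See Appendix C. □

Thus neither the dimension nor the geometry of the seen data enters the worst-case cost of subtraction.

## 4 APPLICATIONS

### 4.1 Semi-Supervised Learning

For complement samples, let $p_{\bar d}$ be the law of $\beta X+(1-\beta)X'$, where $X,X'\sim p_d$ are independent and $\beta\in[0,1]$. If $p_d$ has an $L$-Lipschitz generator $G_d$, then $\beta G_d(z)+(1-\beta)G_d(z')$ is an $L$-Lipschitz generator for $p_{\bar d}$. By Theorem 2(c), complement samples with total variation error $\varepsilon$ can be generated with Lipschitz constant $L(1+\varepsilon^{-1}\log K)$.

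This also covers a $G_d$ with uniform input on a cube, because the cube is a $(2\pi)^{-1/2}$-Lipschitz image of a Gaussian. The new generator then reads Gaussian noise.

### 4.2 Novelty Detection

For boundary samples, let $p_{\bar d}=p_d*\mathcal N(0,\sigma^2I)$. Suppose only that $p_d$ is supported in a ball of radius $r$. After centering and rescaling, the log-density of $p_{\bar d}$ relative to $\gamma_N$ is $(r/\sigma)$-Lipschitz. Theorem 1 of Fathi et al. (2023) then supplies $G_0$ with $L=\sigma\exp(10r/\sigma+10r^2/\sigma^2)$, in every dimension.

On the region $\{p_t=0\}$ that the ideal DSGAN avoids, (1) gives $p_{\bar d}\le Kp_d$. The generator of Theorem 2(a) therefore satisfies $p_g\le K\varepsilon p_d$ there. Hence the Bayes classifier between seen and generated data has
$$\frac{p_d}{p_d+p_g}\ge\frac1{1+K\varepsilon}$$
at $p_d$-almost every point of that region, including its rarest parts.

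## 5 RELATED WORKS ABOUT LIPSCHITZ GENERATION

Caffarelli (2000) and Kim & Milman (2012) constructed contractions from Gaussians to more log-concave measures. Fathi et al. (2023) treated log-Lipschitz perturbations. Gwóźdź (2026) obtained dimension-free estimates for the optimal transport map in that setting, and Stéphanovitch (2026) studied flow-based maps under other structural assumptions. These results give exact transport for restricted densities. Theorem 1 allows an error $\eta$ and needs only the bounded-perturbation hypothesis used by Holley & Stroock (1987) for log-Sobolev inequalities.

For rough data in fixed dimension, Dymond et al. (2018) strengthened the Burago–Kleiner–McMullen obstruction. Fischer & Kneuss (2014) showed that relaxing the Jacobian equation to an inequality restores bi-Lipschitz solvability in the plane. This is the closest predecessor of our upper map. Their construction preserves boundary values and relies on a planar covering theorem. Gáspár (2026) solved the related problem of Laczkovich on Lipschitz images of sets of positive measure. Our claim of novelty concerns the dimension-free bounds and their dependence on the error.

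Tanielian et al. (2020), Salmona et al. (2022) and Issenhuth et al. (2023) derived limitations of Lipschitz generators from Gaussian isoperimetry. Theorem 3 uses their method, with a multiscale example that gives the exact constant. Rejection sampling (Azadi et al., 2019) also reweights a generator, but it is not a Lipschitz map of the noise. Hou et al. (2018) and Takagi & Sugiyama (2026) study generation from positive and unlabeled data.

Our proofs borrow Perron's method (Crandall et al., 1992), the vanishing-discount argument (Lions et al., 1987), convex envelopes of viscosity solutions (Alvarez et al., 1997), and displacement convexity (McCann, 1997). Theorem 2(c) is at heart a displacement convexity estimate. Theorem 1 also needs the truncation and the iteration.

## 6 CONCLUSIONS

If $p_{\bar d}$ has a Lipschitz generator with Gaussian input, any seen distribution can be approximately subtracted from it at a dimension-free cost in the Lipschitz constant. We found the worst-case cost exactly for total variation, and up to logarithms for pointwise upper bounds. We do not claim that the logarithmic factors are optimal. We also give no bound on network size, sample size or training time.

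# APPENDIX

## A THE TRUNCATED MONGE–AMPÈRE EQUATION

Here $\gamma$ denotes both $\gamma_n$ and its Lebesgue density, and $\|g\|_s=(\int|g|^s\,d\gamma)^{1/s}$. We use three standard facts about a finite convex function $\phi$ on $\mathbb R^n$ (see McCann, 1997, Section 4).

- **(F1)** It has a second-order expansion almost everywhere. Its pointwise Hessian is the absolutely continuous part of its distributional Hessian, and the singular part is positive semidefinite. Its gradient is continuous on the set where it exists.
- **(F2)** For Borel $h\ge0$, we have $\int h(\nabla\phi)\det D^2\phi\,dx\le\int h\,dx$.
- **(F3)** If $(\nabla\phi)_\#\gamma=\rho\gamma$, then $\gamma=\rho(\nabla\phi)\,\gamma(\nabla\phi)\det D^2\phi$ almost everywhere.

**Proposition 1.** *Let $g$ be a Borel probability density relative to $\gamma$, with $0<g_0\le g\le g_1$. Put $R=g_1/g_0$ and let $t\in(0,1)$. There are maps $T^\pm:\mathbb R^n\to\mathbb R^n$ that move no point farther than $2\sqrt{\log R}$ and have the following properties.*

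*(a) $T^+$ is the gradient of a convex function, $\mathrm{Lip}(T^+)\le eR/t$, and $T^+_\#\gamma\le g\gamma/\|g\|_{1-t}$.*

*(b) $\mathrm{Lip}(T^-)\le1/t$ and $T^-_\#\gamma\ge g^{1-t}\gamma$.*

*Proof.* Assume first that $g$ is continuous. Put $\Lambda=t^{-1/(1-t)}$, so that $1<\Lambda\le e/t$. For $A\succeq0$ with eigenvalues $\lambda_i$, define
$$F(A)=\sum_i\log\min(\lambda_i,\Lambda).$$
This function is concave, nondecreasing, and continuous with values in $[-\infty,\infty)$. It satisfies $F\le\log\det$ and $F(I)=0$.

**Step 1: a maximal subsolution.** Fix $\kappa>0$. Let $\mathcal S$ consist of the bounded functions $u$ for which $|x|^2/2+u$ is convex and the following holds. Whenever a $C^2$ function $P$ touches $u$ locally from above at $x$, with $p=\nabla P(x)$,
$$F(I+D^2P(x))\ \ge\ x\cdot p+\tfrac12|p|^2-\log g(x+p)+\kappa u(x).\tag{3}$$
At such a point, $u$ is differentiable with gradient $p$. Testing with a Taylor polynomial plus a small quadratic shows that (3) also holds with the derivatives of $u$ wherever $u$ has a second-order expansion.

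The constant $\kappa^{-1}\log g_0$ belongs to $\mathcal S$. For $u\in\mathcal S$, apply (3) at a maximum of $u-\tau|x|^2/2$. There $p=\tau x$, so $\kappa u(x)\le\log g_1+n\log(1+\tau)$. Letting $\tau\downarrow0$ gives $\kappa u\le\log g_1$ everywhere.

From now on, let $u=\sup\mathcal S$ and $\psi=|x|^2/2+u$. Then $\psi$ is finite and convex, and $\log g_0\le\kappa u\le\log g_1$. A continuous supremum of viscosity subsolutions is a subsolution (Crandall et al., 1992, Lemma 4.2). Hence $u\in\mathcal S$.

**Step 2: bounded displacement.** Fix $h\in\mathbb R^n$ and set
$$v(x)=u(x+h)-|h|^2/2-\log R.$$
We claim that $\max(u,v)\in\mathcal S$. Only touching points with $v(x)>u(x)$ need checking. At such a point $p=\nabla u(x+h)$, and convexity of $\psi$ gives
$$u(x)\ge u(x+h)-p\cdot h-|h|^2/2=v(x)+\log R-p\cdot h.$$
Thus $p\cdot h\ge\log R$. Inequality (3) at $x+h$ now gives
$$F(I+D^2P(x))\ge x\cdot p+\tfrac12|p|^2+\log R-\log g_1+\kappa v(x).$$
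Since $\log R-\log g_1=-\log g_0\ge-\log g(x+p)$, the claim follows.

By maximality, $v\le u$. If $x+p\in\partial\psi(x)$, we obtain
$$p\cdot h-|h|^2/2\le u(x+h)-u(x)\le|h|^2/2+\log R.$$
Taking $h=p/2$ gives $|p|\le2\sqrt{\log R}$. In particular, $u$ is $2\sqrt{\log R}$-Lipschitz.

**Step 3: the reverse inequality.** The convex conjugate $\psi^*$ is finite. Let $y$ be a point where it has a second-order expansion. Write $x=S(y)=\nabla\psi^*(y)$, and let $B=D^2\psi^*(y)$ have eigenvalues $\sigma_i$. We claim that
$$\gamma(S(y))\prod_i\max(\sigma_i,1/\Lambda)\ \ge\ g(y)\,e^{-\kappa u(S(y))}\,\gamma(y).\tag{4}$$

Suppose not. Then, for small $\tau>0$, the matrix $A=(B+2\tau I)^{-1}$ satisfies
$$F(A)>\tfrac12(|y|^2-|x|^2)-\log g(y)+\kappa u(x).\tag{5}$$
Put $A'=(B+\tau I)^{-1}\succ A$. For small $h$, the expansion of $\psi^*$ gives
$$\psi(x+h)\ge(x+h)\cdot(y+A'h)-\psi^*(y+A'h)\ge\psi(x)+y\cdot h+\tfrac12h\cdot A'h.$$
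Hence $Q(x+h)=\psi(x)+y\cdot h+\frac12h\cdot Ah$ lies strictly below $\psi$ on a small punctured closed ball about $x$.

Shrink the ball and take $s>0$ small. By (5) and continuity, $Q+s-|\cdot|^2/2$ satisfies (3) on the ball, while $Q+s<\psi$ near its boundary. Replacing $\psi$ by $\max(\psi,Q+s)$ on the ball produces a member of $\mathcal S$ that exceeds $u$ at $x$. This contradiction proves (4).

**Step 4: the lower map.** Let $\phi=(1-t)\psi^*+t|y|^2/2$ and $T^-=\nabla\phi^*$. Since $\phi$ is $t$-strongly convex, $T^-$ is $1/t$-Lipschitz, and $T^-(\nabla\phi(y))=y$. Step 2 gives the displacement bound.

We have
$$(1-t)\sigma+t\ge\max(\sigma^{1-t},t)=\max(\sigma,1/\Lambda)^{1-t}.$$
Also $\gamma(\nabla\phi(y))\ge\gamma(S(y))^{1-t}\gamma(y)^t$ by log-concavity. Together with (4), these give
$$\gamma(\nabla\phi)\det D^2\phi\ge(ge^{-\kappa u\circ S})^{1-t}\gamma\quad\text{a.e.}$$
Apply (F2) to $h=\gamma\cdot(1_E\circ T^-)$ for an arbitrary Borel set $E$. We conclude that
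$$T^-_\#\gamma\ge(ge^{-\kappa u\circ S})^{1-t}\gamma.\tag{6}$$

**Step 5: the upper map.** Put $\nu=\Lambda R-1>0$. Let $\Gamma$ be the convex envelope of $\nu|x|^2/2-u$, and let $U=\nu|x|^2/2-\Gamma$. Explicitly,
$$U(x)=\max\Big\{\sum_i\theta_i\big(u(x+h_i)-\tfrac\nu2|h_i|^2\big):\ \theta_i>0,\ \sum_i\theta_i=1,\ \sum_i\theta_ih_i=0\Big\}.\tag{7}$$
The maximum is attained by a finite family, because $\nu|x|^2/2-u$ is continuous and superlinear.

Formula (7) shows that $U\ge u$, that $U$ is $2\sqrt{\log R}$-Lipschitz, and that $|x|^2/2+U$ is convex. Since $\Gamma$ is also convex, $U$ is $C^{1,1}$ and $0\preceq I+D^2U\preceq\Lambda RI$. Thus $T^+(x)=x+\nabla U(x)$ has the required Lipschitz and displacement bounds.

Fix a point $x$ where $U$ has a second-order expansion. Put $p=\nabla U(x)$, $A=I+D^2U(x)$, and
$$\Theta=x\cdot p+\tfrac12|p|^2+\kappa u(x).$$
We claim that
$$\log\det A\ge\Theta-\log g(x+p).\tag{8}$$
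If $U(x)=u(x)$, every function touching $U$ from above at $x$ also touches $u$. Then (8) follows from (3).

Suppose instead that $U(x)>u(x)$. Take a maximizer in (7), and write $x_i=x+h_i$. Some $h_i$ is nonzero. The tangent plane of $\Gamma$ at $x$ touches $\nu|\cdot|^2/2-u$ from below at every $x_i$. This has two consequences.

First, $\Gamma$ is affine on a segment with $x$ in its relative interior. Hence $A$ has the eigenvalue $\nu+1=\Lambda R$, and
$$\log\det A\ge F(A)+\log R.\tag{9}$$

Second, $u$ is differentiable at $x_i$, with gradient $p_i=p+\nu h_i$. Since $\sum_i\theta_ih_i=0$ and $\sum_i\theta_iu(x_i)\ge U(x)\ge u(x)$,
$$\sum_i\theta_i\big(x_i\cdot p_i+\tfrac12|p_i|^2+\kappa u(x_i)\big)\ge\Theta.\tag{10}$$

Define $v(z)=\sum_i\theta_i(u(z+h_i)-\nu|h_i|^2/2)$. Then $v\le U$, with equality at $x$. Fix $\tau>0$. For almost every $z$, inequality (3) holds with the derivatives of $u$ at all the points $z+h_i$. Concavity of $F$, the gradient continuity in (F1), and (10) give
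$$F(I+D^2v)\ge\Theta-\log g_1-\tau\quad\text{a.e. near }x.$$
By (F1), monotonicity of $F$ and Jensen's inequality, all sufficiently fine mollifications $\tilde v$ of $v$ satisfy the same bound everywhere on a smaller neighborhood.

Let $P$ be the second-order Taylor polynomial of $U$ at $x$, plus $\tau|z-x|^2/2$. Then $v-P$ has a strict local maximum at $x$. Therefore $\tilde v-P$ has a local maximum nearby, at which $I+D^2\tilde v\preceq A+\tau I$. It follows that $F(A+\tau I)\ge\Theta-\log g_1-\tau$. Let $\tau\downarrow0$ and use (9) to get $\log\det A\ge\Theta-\log g_0$. This proves (8).

Inequality (8) says that $e^{\kappa u}\gamma\le g(T^+)\gamma(T^+)\det DT^+$ almost everywhere. By (F2),
$$T^+_\#(e^{\kappa u}\gamma)\le g\gamma.\tag{11}$$

**Step 6: limits.** Let $\kappa\downarrow0$. The functions $\kappa u$ are uniformly bounded, and their Lipschitz constants tend to zero. Along a subsequence they converge locally uniformly to a constant $-a$. By Arzelà–Ascoli, we may assume that both maps converge locally uniformly as well.

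Testing (6) and (11) against nonnegative bounded continuous functions gives, in the limit,
$$T^+_\#\gamma\le e^ag\gamma,\qquad T^-_\#\gamma\ge(e^ag)^{1-t}\gamma.$$
Comparing total masses in the first inequality gives $a\ge0$. The second gives $e^a\le1/\|g\|_{1-t}$. This proves (a) and (b).

For Borel $g$, Ornstein–Uhlenbeck smoothing gives continuous probability densities with the same bounds that converge to $g$ in $L^1(\gamma)$. The same compactness argument completes the proof. □

## B PROOF OF THEOREM 1

The proof has three parts. We first build a mixture with exponentially small error. We then realize it by one Lipschitz map, and finally make the error one-sided.

**Lemma 1.** *Let $T$ be a Lipschitz gradient of a convex function, with $T_\#\gamma=\rho\gamma$. For $s\in[0,1]$, put $T_s=(1-s)I+sT$ and $(T_s)_\#\gamma=\rho^{(s)}\gamma$. Then $\|\rho^{(s)}\|_\infty\le\|\rho\|_\infty$ and $\|\rho^{(s)}-1\|_1\le\|\rho-1\|_1$.*

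*Proof.* For $s<1$ the map $T_s$ is bi-Lipschitz, so $\rho^{(s)}$ exists. By (F3) and log-concavity of $\gamma$ and of the determinant,
$$\rho^{(s)}(T_sx)\le\rho(Tx)^s\le\max(1,\rho(Tx))\quad\text{a.e.}$$
This gives the first claim. The second follows from the identity
$$\|\rho^{(s)}-1\|_1=2\int\big(1-1/\rho^{(s)}(T_sx)\big)_+\,d\gamma(x).\qquad\square$$

**Part 1: halving the error.** Write $\gamma=\gamma_M$, $f_0=\inf f$ and $f_1=Rf_0$, so that $f_0\le1\le f_1$. Let $k\ge9$ be the smallest integer for which $H=2R(k+1)$ satisfies $(H+1)2^{-k}\le\eta$. Then $H\ge20$, $\log H\le k$ and $k=O(\log(2R/\eta))$. Put
$$b=\frac{f_0}{k+1},\qquad t=\frac1{16\log H},$$
and note that $f_1/H=b/2$.

We construct weights $w_i>0$, probability densities $\bar\rho_i$, and errors $e_j$ such that, for $1\le j\le k+1$,
$$f=\sum_{i<j}w_i\bar\rho_i+e_j+(k+2-j)b,\qquad e_j\ge-\frac b2,\qquad\|e_j\|_1\le2^{1-j}.\tag{12}$$
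Start with $e_1=f-f_0$.

Suppose (12) holds for some $j\le k$. Put $h=e_j+b$, $m_j=\int h\,d\gamma$ and $g=h/m_j$. We have $b/2\le h\le f_1$, so Proposition 1(a) applies to $g$ with ratio $H$. It gives a map $T_j$ whose output density $\rho_j$ satisfies
$$w_j\rho_j\le h,\qquad w_j:=\|h\|_{1-t}\in[b/2,m_j].$$

For $0\le x\le H$ we have $x\log x-x+1\le|x-1|\log H$. Jensen's inequality for the measure $g\gamma$ therefore gives
$$\log\frac{m_j}{w_j}\le\frac t{1-t}\int g\log g\,d\gamma\le\frac18\|g-1\|_1.$$
In particular, $w_j\ge m_j/2$. Since $m_j\|g-1\|_1=\|h-m_j\|_1\le2\|e_j\|_1$, we also get
$$\|h-w_j\rho_j\|_1=m_j-w_j\le\tfrac14\|e_j\|_1,\qquad w_j\|\rho_j-1\|_1\le\tfrac52\|e_j\|_1.\tag{13}$$

To leave room for a continuous passage from the identity to $T_j$ and back, define
$$\bar\rho_j=\Big(1-\frac1H\Big)\rho_j+\frac1H\int_0^1\rho_j^{(s)}ds,\qquad e_{j+1}=h-w_j\bar\rho_j.$$
Lemma 1 gives $w_j\rho_j^{(s)}\le f_1$, so $e_{j+1}\ge-f_1/H=-b/2$. Lemma 1 and (13) also give
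$$\|e_{j+1}\|_1\le\tfrac14\|e_j\|_1+\frac{2w_j}H\|\rho_j-1\|_1\le\Big(\frac14+\frac5H\Big)\|e_j\|_1\le\tfrac12\|e_j\|_1.$$
This proves (12) for $j+1$.

Finally, put $w_{k+1}=b+\int e_{k+1}d\gamma\ge b/2$. By (12), the weights sum to one. The mixture
$$\rho=\sum_{j\le k}w_j\bar\rho_j+w_{k+1}=f-e_{k+1}+\int e_{k+1}d\gamma$$
satisfies
$$\tau:=\mathrm{TV}(\rho\gamma,f\gamma)\le2^{-k},\qquad b/2\le\rho\le f+b/2+2^{-k}\le2f.\tag{14}$$
The last inequality uses $2^{-k}\le1/H\le b/2$.

**Part 2: joining the maps.** Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put $W_j=\sum_{i\ge j}w_i$ and
$$\chi(v)=\min\{1,\,2Hv,\,2H(1-v)\}.$$
For $j\le k$ and $\Phi(z)\in[W_{j+1},W_j]$, define
$$\Psi(x,z)=x+\chi\Big(\frac{\Phi(z)-W_{j+1}}{w_j}\Big)\,(T_j(x)-x).$$
For $\Phi(z)\le w_{k+1}$, define $\Psi(x,z)=x$. This map is continuous. For uniform $v$, the variable $\chi(v)$ equals 1 with probability $1-1/H$ and is otherwise uniform. Hence $\Psi_\#\gamma_{M+1}=\rho\gamma$.

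The Lipschitz constant in $x$ is at most $eH/t=16eH\log H$. To bound the constant in $z$, integrate (12) to get
$$W_j=m_j+(k+1-j)b\le(2k+2)w_j.$$
We also use the standard Gaussian tail estimate
$$\varphi(z)\le\Phi(z)\big(1+\sqrt{2\log(1/\Phi(z))}\big).$$
On the $j$-th interval, $1/H\le\Phi(z)\le W_j$. Since $|T_j(x)-x|\le2\sqrt{\log H}$,
$$|\partial_z\Psi|\le2H\,(2k+2)\,(1+\sqrt{2\log H})\,2\sqrt{\log H}.$$
Thus $\mathrm{Lip}(\Psi)=O(Hk\log H)=O(Rk^3)$.

**Part 3: making the error one-sided.** By (14), the function $q=(f/\rho)\circ\Psi$ may be taken to have values in $[1/2,H]$. It satisfies $\Psi_\#(q\gamma_{M+1})=f\gamma$. We apply Proposition 1 twice on $\mathbb R^{M+1}$, now with $t=1/2$.

The function $q_-=\min(q,1)$ lies in $[1/2,1]$ and has mean $1-\tau$. Hence $\|q_-\|_{1/2}\ge(1-\tau)^2$. Part (a) gives a $4e$-Lipschitz map $T^+$ with
$$T^+_\#\gamma_{M+1}\le(1-\tau)^{-2}q\gamma_{M+1}\le(1+\eta)q\gamma_{M+1}.$$

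For $q_+=\max(q,1)$, we have $Z=\int q_+^2\,d\gamma_{M+1}\le1+(H+1)\tau\le1+\eta$. Part (b), applied to $q_+^2/Z$, gives a 2-Lipschitz map $T^-$ with
$$T^-_\#\gamma_{M+1}\ge Z^{-1/2}q\gamma_{M+1}\ge(1-\eta)q\gamma_{M+1}.$$

The maps $\Psi^\pm=\Psi\circ T^\pm$ prove the theorem. □

## C PROOFS OF THEOREM 2 AND COROLLARY 1

*Proof of Theorem 2.* By (2), choose a Borel version of $p_t/p_{\bar d}$ with values in $[0,K]$, and let $f$ be its composition with $G_0$. Then $(G_0)_\#(f\gamma_M)=p_t$. Pushforward preserves inequalities between measures, so it suffices to construct latent maps and compose them with $G_0$.

(a) Apply Theorem 1 to $(f+\varepsilon)/(1+\varepsilon)$, with $R=2K/\varepsilon$ and $\eta=\varepsilon$. The output of $\Psi^+$ is at most $(f+\varepsilon)\gamma_M$.

(b) The margin gives $\omega=1$, and we may take $\delta K\le f\le K$. Apply Theorem 1 with $R=1/\delta$.

(c) Apply Proposition 1(b) to $f_j=(f+1/j)/(1+1/j)\le K$, with $t=1/\ell$. We obtain $\ell$-Lipschitz maps with $(T_j)_\#\gamma_M\ge K^{-1/\ell}f_j\gamma_M$. A fixed ball receives mass bounded away from zero under all these maps, so $T_j(0)$ is bounded. A subsequential locally uniform limit $T$ satisfies $T_\#\gamma_M\ge K^{-1/\ell}f\gamma_M$. □

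*Proof of (1).* The mass of $(\omega p_{\bar d}-\alpha p_d)_+$ is continuous in $\omega$. It is at most $1-\alpha$ at $\omega=1-\alpha$, and at least $1-\alpha$ at $\omega=1$. So the required $\omega$ exists.

Put $\zeta(r)=\log\frac r{1+r}$, with $\zeta(\infty)=0$. The integrand of $C(q)$ is convex in $m=\alpha p_d+(1-\alpha)q$, with derivative $\zeta(m/p_{\bar d})$. At $q=p_t$ this ratio is $r=\max(\omega,\alpha p_d/p_{\bar d})$, read as $\infty$ where $p_{\bar d}=0$. Since $r=\omega$ wherever $p_t>0$, every distribution $q$ satisfies
$$C(q)-C(p_t)\ge(1-\alpha)\int\zeta(r)(q-p_t)=(1-\alpha)\int\big(\zeta(r)-\zeta(\omega)\big)q\ge0.\tag{15}$$
□

*Proof of Corollary 1.* The hypothesis gives $p_t=K\omega p_{\bar d}1_{\Sigma^c}$, which determines $\omega$. The distribution in Theorem 2(c) is a mixture that gives weight $K^{-1/\ell}$ to $p_t$. The objective is convex and takes values in $[-\log4,0]$. Hence this distribution has excess objective at most
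$$(1-K^{-1/\ell})\log4\le\ell^{-1}(\log4)\log K.$$
On $\Sigma$ we have $r\ge1$, so $\zeta(r)-\zeta(\omega)\ge\log\frac{1+\omega}{2\omega}$. Now apply (15). □

## D PROOF OF THEOREM 3

We use Gaussian isoperimetry (Borell, 1975): the open $s$-neighborhood of a set of Gaussian measure $a$ has measure at least $\Phi(\Phi^{-1}(a)+s)$.

Let $G$ be real-valued and $\ell$-Lipschitz, and suppose $p_g((-\infty,y])\in[1/4,3/4]$. Applying isoperimetry to $\{G\le y\}$ gives
$$\liminf_{h\downarrow0}\frac{p_g((y,y+h])}h\ge\frac{\varphi(\Phi^{-1}(1/4))}\ell>\frac{0.3}\ell.\tag{16}$$

**(a)** Choose $b$ with $\gamma_1([-b,b])=\alpha$, and let $p_d$ be $\gamma_1$ conditioned on this interval. If $p_g\le p_t+\varepsilon\gamma_1$, then (16) applies at $y=-b$ and gives $0.3/\ell\le\varepsilon\varphi(b)$. We have $b\le\sqrt{2\log K}$ and
$$\varphi(b)\le(1+b)\Phi(-b)=\frac{1+b}{2K}.$$
The claim follows.

**(b)** Define $\alpha$ and $p_d$ by $\alpha p_d=(1-\delta)1_{[-1,1]}\gamma_1$. Then $1-\alpha>0.31$. If $p_g\le\frac32p_t$, the density of $p_g$ near zero is less than $2\delta$, and (16) applies at $y=0$. Thus $\ell\ge0.15/\delta$.

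**(c)** The upper bound is Theorem 2(c). For the lower bound, we construct a target from many separated pieces, each close to a remote half-space.

Fix $K'\in(1,K)$. Choose $\epsilon>0$ small and then $J$ large, so that
$$\frac{\epsilon e^{-K'\epsilon}}{K'}\sum_{j=0}^{J-1}e^{-j\epsilon}>\frac1K.\tag{17}$$
For a large parameter $s$ and $1\le j\le J$, put
$$s_j=s\epsilon^{1-j},\qquad r_j=\frac{\log K'}{s_j},\qquad n_j=\Big\lceil\frac\epsilon{\Phi(-s_j)}\Big\rceil.$$
Split $N=\sum_jn_j$ coordinates into blocks of sizes $n_j$. For a coordinate $i$ of block $j$, let $B_{j,i}$ be the set on which all three of the following hold:

- every coordinate of each earlier block $l<j$ is at most $s_l$;
- coordinate $i$ is at least $s_j+r_j$;
- every other coordinate of block $j$ is at most $s_j-r_j$.

Two pieces from block $j$ are at distance at least $2r_j$. Pieces from blocks $j<j'$ are at distance at least $r_j$, and $r_{j'}\le\epsilon r_j$. In either case, the distance is at least $(r_j+r_{j'})/(1+\epsilon)$.

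Let $B$ be the union of the pieces. As $s\to\infty$,
$$n_j\Phi(-s_j)\to\epsilon,\qquad n_j\Phi(-s_j-r_j)\to\epsilon/K',\qquad n_j\Phi(-s_j+r_j)\to\epsilon K'.$$
Thus $\gamma_N(B)$ converges to the left side of (17), and it exceeds $1/K$ for large $s$. Let $p_t$ be $\gamma_N$ conditioned on $B$. Then $p_d=(\gamma_N-(1-\alpha)p_t)/\alpha$ is a probability distribution, and $p_t$ is its target in (1).

Let $G$ be any $\ell$-Lipschitz generator, and put $a_{j,i}=\min\{p_g(B_{j,i}),p_t(B_{j,i})\}$. Then
$$1-\mathrm{TV}(p_g,p_t)\le\sum_{j,i}a_{j,i}.$$
Choose latent sets $A_{j,i}\subseteq G^{-1}(B_{j,i})$ of Gaussian measure $a_{j,i}$. By the separation of the pieces, their open neighborhoods of radii $d_j=r_j/((1+\epsilon)\ell)$ are disjoint.

For large $s$, we have $a_{j,i}\le K\Phi(-s_j)\le\Phi(-(1-\epsilon)s_j)$. We also have $\Phi(x+d)\ge\Phi(x)e^{-dx-d^2/2}$ for $d\ge0$. By isoperimetry, the neighborhood of $A_{j,i}$ therefore has measure at least
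$$a_{j,i}\exp\big((1-\epsilon)s_jd_j-d_j^2/2\big)\ \ge\ a_{j,i}\exp\Big(\frac{1-\epsilon}{1+\epsilon}\cdot\frac{\log K'}\ell-\epsilon\Big).$$
The required size of $s$ does not depend on $G$. These measures sum to at most one, so
$$1-\mathrm{TV}(p_g,p_t)\le\exp\Big(\epsilon-\frac{1-\epsilon}{1+\epsilon}\cdot\frac{\log K'}\ell\Big).$$
Letting $\epsilon\downarrow0$ and then $K'\uparrow K$ gives the lower bound $1-K^{-1/\ell}=1-(1-\alpha)^{1/\ell}$. □
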